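# Functional calibration under fixed design: effective noise level and optimal designs

Claude

*Autonomous unpublished manuscript*

## Summary

An unknown linear operator between function spaces is observed with noise at $n$ fixed inputs, and then $N$ times at an unknown input which has to be recovered. The operator and the design points have norm at most one, the unknown input lies in a known ellipsoid, and the errors are independent and centred, with a common covariance of trace at most one. We associate a number $\delta_X$ with every design $X$. Up to constants, linear functionals of the input can be estimated as well as if the operator were known and the noise level were $\delta_X+N^{-1/2}$. No level of smaller order works for all operators. Under a fourth moment condition the whole curve is recovered with the corresponding accuracy, up to a factor $(\log\log n)^3$. A design which minimizes $\delta_X$, up to a constant, replicates the first $n^{2/3}$ axes of the ellipsoid in proportion to the power $4/3$ of their lengths. For inputs of Sobolev smoothness $s\ne3/4$ and Hilbert–Schmidt operators with a polynomial lower bound, we obtain the minimax rate over all fixed designs, up to the same factor. Its exponent has an elbow at $s=3/4$.

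*Some key words:* Calibration; Functional regression; Inverse problems; Minimax rates; Optimal design; Random determinants.

## 1. Introduction

### 1.1 Functional calibration: some background

In a calibration experiment an instrument is tried on known inputs and is then used to measure an unknown one. Cuevas, Febrero and Fraiman (2002) studied this problem when inputs and responses are curves, linked by a linear operator $T$. They constructed an estimator $\hat T_n$ which is consistent in operator norm, and estimated the new input by $(\hat T_n+\lambda I)^{-1}\bar Y$. Their consistency theorem requires $T$ to be symmetric and positive, and $\|\hat T_n-T\|/\lambda^2\to0$. It gives no rate, and the best choice of $\lambda$ is left open. Their paper stresses that a functional design can be uninformative in many different ways. This suggests two questions. How much information does a given design carry for calibration? Which design carries most?

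Later work on functional responses deals mostly with estimating $T$ itself; see Benatia, Carrasco and Florens (2017) and Chen and Sanz-Alonso (2026). The closest results to ours concern inverse problems with a noisy operator. Cavalier and Hengartner (2005) assume that the singular functions of $T$ are known. Efromovich and Koltchinskii (2001), Hoffmann and Reiss (2008) and Trabs (2018) work with Gaussian white noise, and assume that the Galerkin matrices of $T$ in a known basis have controlled inverses. See also Spokoiny (2025). In these papers the accuracy with which $T$ is observed is part of the model, and is not the result of allocating a limited number of runs.

Aspri, Korolev and Scherzer (2020) study regularization from noise-free training pairs, and leave noisy pairs for future work. Halikias, Hochstenbach and Townsend (2026) describe what is lost when, as here, the adjoint of $T$ cannot be evaluated.

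### 1.2 The aim of this paper

We answer both questions, in the worst case over operators, for errors with finite expected squared norm. We require $\|T\|\le1$, design points of norm at most one, and an input in a known ellipsoid with semi-axes $a_j$. The operator need not be symmetric or related to any known basis.

Section 2 defines the *effective noise level* $\delta_X$ of a design. Theorem 1 gives an estimator whose error for any linear functional is at most a constant times the error attainable with $T$ known and noise level $\delta_X+N^{-1/2}$. Its regularization parameter is computed from the design and $N$. Theorem 2 extends this to the norm of the error, assuming fourth moments and losing a factor $(\log\log n)^3$. Theorem 3 shows, for every design, that the level in Theorem 1 cannot be lowered. Theorem 4 solves the design problem:

$$\inf_X\delta_X\asymp n^{-1/2}\Big(\sum_{j\le n^{2/3}}a_j^{4/3}\Big)^{3/4}.$$

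Theorem 5 derives the minimax rate in norm, up to the factor $(\log\log n)^3$, for $a_j=j^{-s}$ with $s\neq3/4$ and a class of injective integral operators.

In that case the best effective level is $n^{-\min(1/2,\,2s/3)}$. By contrast, no design allows $T$ to be estimated uniformly over the ellipsoid with error of smaller order than $n^{-s/2}$. For $s<1$, therefore, our bounds cannot be obtained by treating the uniform error of an estimator of $T$ as additional noise. The proofs rest on a perturbation inequality for inverses (Lemma 3) which does not require the perturbation to be small in operator norm.

Several ingredients have known origins. Using an independent copy of a noisy regressor as an instrument is in the spirit of Angrist and Krueger (1995). Orthogonal expansions of random determinants were used by Bordenave, Chafaï and García-Zelada (2022) to bound a spectral radius. Our lower bounds use the mixture method familiar from the estimation of quadratic functionals (Bickel and Ritov, 1988). Arbitrary designs are split by means of a refinement of the theorem of Marcus, Spielman and Srivastava (2015).

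## 2. Statement of the problem. Basic assumptions

### 2.1 The model

Let $H$ and $F$ be infinite-dimensional separable real Hilbert spaces, such as $L^2[a,b]$ and $L^2[c,d]$. We write $u\otimes v$ for the operator $z\mapsto\langle v,z\rangle u$. The singular values of an operator $O$ are $\sigma_1(O)\ge\sigma_2(O)\ge\cdots$, their $\ell^p$ norm is $\|O\|_p$, and $\|O\|$ is the operator norm. The letters $C$ and $c$ denote positive absolute constants.

We observe

$$Y_i=Tx_i+e_i\quad(1\le i\le n),\qquad Y_{n+j}=Tx_0+e_{n+j}\quad(1\le j\le N).\tag{1}$$

The operator $T:H\to F$ is unknown, with $\|T\|\le1$. The points $x_1,\dots,x_n$ are known and non-random, with $\|x_i\|\le1$. The target is $x_0$, and $\bar Y$ is the mean of the last $N$ responses. We use the following conditions.

**(E1)** The errors are independent and centred, with a common unknown covariance operator $\Sigma$, and $\operatorname{tr}\Sigma\le1$.

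**(E2)** $E\|e_i\|^4\le3$ for all $i$.

Gaussian errors which satisfy (E1) also satisfy (E2).

Once symmetry is dropped, a bound on $\|x_0\|$ is not enough even for consistency.

**Proposition 1.-** *Fix, for each $n$, a design, a number $N$ and a law for the errors. No sequence of estimators $\hat x_n$ converges in probability to $x_0$ for all injective Hilbert–Schmidt operators with $\|T\|\le1$ and all $\|x_0\|\le2$.*

*Proof:* Suppose that $\hat x_n$ does. Choose an orthonormal basis $(h_j)$ such that every design point belongs to some $H_m=\operatorname{span}\{h_1,\dots,h_m\}$. Fix a small $y\ne0$. We define inductively $m_k$, a vector $z_k\in H_{m_k}$ and an injective $T$ on $H_{m_k}$, with $r_k=y-Tz_k\notin TH_{m_k}$. Start with $m_1=0$ and $z_1=0$.

At step $k$ take a unit vector $v_k\perp H_{m_k}$ which lies in no $H_m$. Extend $T$ to an injective $T'$ on $H$ with $T'v_k=r_k$, whose Hilbert–Schmidt norm on $H_{m_k}^\perp$ is at most $2\|r_k\|$. Then $T'(z_k+v_k)=y$. Under the pair $(T',z_k+v_k)$ there is $n_k\ge k$ with

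$$\Pr\{\|\hat x_{n_k}-z_k-v_k\|<1/2\}>1/2.$$

Take $m>m_k$ such that $H_m$ contains the design of size $n_k$, and put $T=T'$ on $H_m$. Note that $r_k\notin TH_m$. Choose a small $r_{k+1}\ne0$ orthogonal to $TH_m$ and to $r_k$, and set

$$m_{k+1}=m+1,\qquad Th_{m+1}=2^k(r_k-r_{k+1}),\qquad z_{k+1}=z_k+2^{-k}h_{m+1}.$$

This step adds at most $2^{k+2}\|r_k\|$ to the Hilbert–Schmidt norm. The least singular value of $T$ on $H_{m+1}$ is at least the positive value $\mu_{k+1}$ which it would have for $r_{k+1}=0$. So the $r_k$ can be chosen so small that all the operators have Hilbert–Schmidt norm at most one, and the final $T$ has norm at most $\mu_k$ on $H_{m_k}^\perp$ for $k\ge2$.

If $Tx=0$, the component of $x$ in $H_{m_k}$ is then no longer than its component in $H_{m_k}^\perp$, and hence $x=0$. Thus $T$ is injective. For $x_0=\lim z_k$ we have $Tx_0=y$, so the data of size $n_k$ have the same law under $(T,x_0)$ as under $(T',z_k+v_k)$. Since $\|z_k+v_k-x_0\|\to1$, consistency fails at $(T,x_0)$. ∎

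From now on $x_0$ belongs to the known ellipsoid

$$K=\{L\theta:\|\theta\|\le1\},\qquad L=\sum_ja_j\,\varphi_j\otimes\varphi_j,$$

where $(\varphi_j)$ is an orthonormal basis, $1=a_1\ge a_2\ge\dots>0$ and $a_j\to0$. Accuracy is measured against the moduli of continuity (see Donoho, 1994)

$$\omega_T(t)=\sup\{\|x\|:x\in K,\ \|Tx\|\le t\},\qquad \omega_T(t;f)=\sup\{|\langle f,x\rangle|:x\in K,\ \|Tx\|\le t\}.$$

Both satisfy $\omega(\kappa t)\le\kappa\,\omega(t)$ for $\kappa\ge1$.

We shall use the following *two-point argument*. Let the errors be standard normal multiples of a unit vector $\psi$. Suppose that, under two pairs $(T,x_0)$, the means of the data differ only along $\psi$, by a vector of Euclidean length at most one. The total variation distance is then at most $1/2$. Under one of the pairs, any estimator therefore errs by at least half the distance between the targets with probability at least $1/4$.

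When $T$ is known, the minimax error under (E1) is of the order of the modulus at $t=N^{-1/2}$. For the upper bound, minimize $\|Tx-\bar Y\|$ over $K$. For the lower bound, apply the two-point argument to $\pm x/2$, where $x\in K$ and $\|Tx\|\le N^{-1/2}$.

### 2.2 The design

Identify the design with the operator $X:H\to\mathbb R^n$ given by $Xz=(\langle x_i,z\rangle)_i$, and let $G=X^*X$. Its effective noise level is defined by

$$\delta_X^2=\sup\{\operatorname{tr}(L\Gamma L):\ \Gamma\succeq0,\ \operatorname{tr}\Gamma\le1,\ \|X\Gamma X^*\|_2\le1\}.\tag{2}$$

One may think of $\Gamma$ as the covariance of a random row of $T$. The constraints say that this row is bounded in mean square and that the experiment cannot reliably detect it. The objective measures its largest response on $K$. We always have $\delta_X\le1$, with equality for the empty design. Throughout,

$$\delta=\delta_X+N^{-1/2}.$$

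**Lemma 1.-** *There is $W:H\to\mathbb R^n$ with $\|L-X^*W\|\le\delta_X$ and $\|W\|_4\le\delta_X$. Conversely, $\delta_X\le\|L-X^*W\|+\|W\|_4$ for every $W$.*

*Proof:* Let $\Xi$ range over the compact convex set of positive semidefinite $n\times n$ matrices with $\|\Xi\|_2\le1$. By homogeneity, every trace-class $\Gamma\succeq0$ satisfies

$$\operatorname{tr}(\Gamma L^2)\le\delta_X^2(\operatorname{tr}\Gamma+\|X\Gamma X^*\|_2)=\delta_X^2\max_\Xi\operatorname{tr}\big(\Gamma(I+X^*\Xi X)\big).$$

By the minimax theorem one $\Xi$ serves for all $\Gamma$. With $O=I+X^*\Xi X$ this means $L^2\preceq\delta_X^2O$, that is, $\|O^{-1/2}L\|\le\delta_X$. Take $W=\Xi XO^{-1}L$. Then $L-X^*W=O^{-1}L$ has norm at most $\delta_X$, and

$$\|W\|_4\le\|\Xi^{1/2}\|_4\,\|\Xi^{1/2}XO^{-1/2}\|\,\|O^{-1/2}L\|\le\delta_X.$$

The converse follows from $\|\Gamma^{1/2}L\|_2\le\|\Gamma^{1/2}\|_2\|L-X^*W\|+\|\Gamma^{1/2}X^*\|_4\|W\|_4$. ∎

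**Lemma 2.-** *If $r$ is a power of two, the design can be partitioned into $r$ possibly empty subdesigns $X'$, each with $\delta_{X'}\le9r\delta_X$.*

*Proof:* Kyng, Luh and Song (2020) proved that for any finite family of vectors $u_i$ there are signs such that

$$\Big\|\sum_i\pm u_i\otimes u_i\Big\|\le4\Big\|\sum_i\|u_i\|^2u_i\otimes u_i\Big\|^{1/2}.$$

Take $u_i=(G+64r^2I)^{-1/2}x_i$. For every subfamily the right side is at most $1/(2r)$. Hence any subfamily can be split into two parts whose sums $\sum u_i\otimes u_i$ are within $1/(4r)$ of half its own sum.

Repeated halving gives $r$ parts whose sums are within $1/(2r)$ of $r^{-1}\sum_{i\le n}u_i\otimes u_i$. The operator $G'=X'^*X'$ of each part therefore satisfies $G\preceq2rG'+64r^2I$. If $\Gamma$ is feasible in (2) for $X'$, then

$$\|X\Gamma X^*\|_2=\|\Gamma^{1/2}G\Gamma^{1/2}\|_2\le2r+64r^2\le66r^2,$$

so $\Gamma/(66r^2)$ is feasible for $X$. ∎

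**Remark 1.-** If the experiment consists of $r$ copies of one design, these copies already form such a partition.

## 3. A split-sample estimator

### 3.1 Construction

Take two disjoint subdesigns, with operators $W_1,W_2$ given by Lemma 1. Let $\mathbf Y_j$ be the operator whose columns are the responses in subdesign $j$, so that $\mathbf Y_jW_j$ estimates $TL$. For $\lambda>0$ and an orthogonal projection $\Pi$ in $F$, put

$$M_j=\lambda^{-1}\Pi\mathbf Y_jW_j,\qquad b=\lambda^{-1}\Pi\bar Y,\qquad\hat\theta=(I+M_2^*M_1)^{-1}M_2^*b.\tag{3}$$

In our estimators, an inverse which does not exist is replaced by zero. The estimator of this section is $\hat x=L\hat\theta$ with $\Pi=I$. Other projections will be needed in Section 4.

### 3.2 Two perturbation inequalities

**Lemma 3.-** *Let $\mathcal A$ be an invertible operator on a separable Hilbert space, with inverse $R$, and let $D$ be a bounded operator from this space to $\mathbb R^n$. Let $Z$ have independent centred columns $\zeta_1,\dots,\zeta_n$ with common trace-class covariance $S^2$, where $S\succeq0$. Put $\tau=\|DRS\|_2$. There is an event $\Omega$, with $\Pr(\Omega^c)\le6\tau^2$, on which $\mathcal A+ZD$ has an inverse $R'$. For all bounded $U$ and $V$,*

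$$E\,1_\Omega\|U(R'-R)V\|_2^2\le12\,\|URS\|_2^2\,\|DRV\|_2^2.\tag{4}$$

*Proof:* If $\tau^2>1/6$, take $\Omega$ empty. Otherwise let $\mathcal Y=DRZ$. Its columns $y_j$ satisfy $E\|y_j\|^2=\tau^2$. Expand in principal minors:

$$\Delta=\det(I+\mathcal Y)=\sum_{J\subset\{1,\dots,n\}}\det\mathcal Y_{JJ}.$$

The term indexed by $J$ is multilinear in $(\zeta_j)_{j\in J}$, so different terms are orthogonal in $L^2$. The second moment of such a term depends only on the covariances of its arguments. In computing it for $|J|=k$, we may thus replace $(\zeta_j)_{j\in J}$ by $\zeta_1,\dots,\zeta_k$. The minors then become the coordinates of $y_1\wedge\dots\wedge y_k$, and Hadamard's inequality gives

$$\sum_{|J|=k}E(\det\mathcal Y_{JJ})^2=E\|y_1\wedge\dots\wedge y_k\|^2\le\tau^{2k}.$$

Hence $E(\Delta-1)^2\le\tau^2/(1-\tau^2)$, and $\Omega=\{\Delta\ge1/2\}$ has the required probability. On $\Omega$ the inverse exists and equals $R'=R-RZ(I+\mathcal Y)^{-1}DR$.

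Fix vectors $u,v$, and put $p_j=\langle u,R\zeta_j\rangle$ and $q=DRv$. On $\Omega$,

$$\Delta\,\langle u,(R'-R)v\rangle=\det\begin{pmatrix}0&p^t\\q&I+\mathcal Y\end{pmatrix}=\sum_{J\ne\emptyset}\det\begin{pmatrix}0&p_J^t\\q_J&\mathcal Y_{JJ}\end{pmatrix}.$$

The terms on the right are defined on the whole probability space, and are again multilinear and orthogonal. Make the same replacement and expand along the first row. The terms with $|J|=k$ become the coordinates of

$$\sum_{l=1}^k(-1)^lp_l\;q\wedge\bigwedge_{j\le k,\ j\ne l}y_j.$$

By independence, this vector has $L^2$ norm at most $k\|SR^*u\|\,\|q\|\,\tau^{k-1}$. Since $\sum_kk^2\tau^{2k-2}\le3$, we get

$$E\,1_\Omega\langle u,(R'-R)v\rangle^2\le12\|SR^*u\|^2\|DRv\|^2.$$

Summing over orthonormal bases gives (4). ∎

We apply this to (3). Write $x_0=L\theta$ with $\|\theta\|\le1$, and put $A=\lambda^{-1}\Pi TL$ and $\nu=\|\Pi\Sigma\Pi\|$.

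**Lemma 4.-** *Assume (E1). Let $\Pi$ be non-random, let $\lambda\ge N^{-1/2}$, and let both subdesigns have effective noise level at most $\rho\lambda$, where $\rho\le1/2$. Let $B\succeq I$ be a bounded operator on $H$, and put $Q=(B+A^*A)^{-1}$. There is an event $\Omega$, with $\Pr(\Omega^c)\le C\rho^2$, on which $\hat Q=(B+M_2^*M_1)^{-1}$ exists. Define*

$$\theta_B=\hat Q\big(M_2^*b+(B-I)\theta\big).$$

*If $J$ is an operator defined on $H$, of rank at most $d$, and $\gamma^2=\|JQJ^*\|$, then*

$$E\,1_\Omega\|J(\theta_B-\theta)\|\le C\gamma\,(1+\nu^{1/2}d^{1/4}),\tag{5}$$

$$E\,1_\Omega\,\sigma_{\lceil\sqrt d\,\rceil}\big(J(\hat Q-Q)J^*\big)\le C\rho\gamma^2(1+\nu^{1/2}d^{1/4}).\tag{6}$$

*Proof:* On $H\oplus F$ consider

$$\mathcal A(M,M')=\begin{pmatrix}B&-M'^*\\M&I\end{pmatrix},\qquad R=\mathcal A(A,A)^{-1}=\begin{pmatrix}Q&QA^*\\-AQ&I-AQA^*\end{pmatrix}.$$

Since $\langle\mathcal A(A,A)z,z\rangle\ge\|z\|^2$, we have $\|R\|\le1$. The inverse $\hat R=\mathcal A(M_1,M_2)^{-1}$ exists exactly when $\hat Q$ does, and its upper left block is $\hat Q$.

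We first show that, if $U$ has rank at most $d$ and $V$ has rank at most $q\in\{1,d\}$, then

$$E\,1_\Omega\,\sigma_{\lceil\sqrt q\,\rceil}\big(U(\hat R-R)V\big)\le C\rho\,(1+\nu^{1/2}d^{1/4})\,\|UR\|\,\|RV\|.\tag{7}$$

The event $\Omega$ will be determined by the errors in the two subdesigns, and will not depend on $U$ or $V$. Normalize so that $\|UR\|=\|RV\|=1$. We pass from $R$ to $\hat R$ in three steps.

*The bias.* By Lemma 1, $\|EM_j-A\|\le\rho$. A Neumann series shows that $R_0=\mathcal A(EM_1,EM_2)^{-1}$ satisfies

$$\|R_0\|,\ \|UR_0\|,\ \|R_0V\|\le2,\qquad\|U(R_0-R)V\|\le2\rho.$$

*The noise in $M_1$.* Put $S=0\oplus(\Pi\Sigma\Pi)^{1/2}$ and $D_j(z,z')=\lambda^{-1}W_jz$. Then $\|S\|_2\le1$, $\|S\|=\nu^{1/2}$ and $\|D_j\|_4\le\rho$. Hölder's inequality gives

$$\|D_1R_0V\|_2\le2\rho q^{1/4},\qquad\|UR_0D_2^*\|_2\le2\rho d^{1/4},\qquad\|D_1R_0D_2^*\|_2\le2\rho^2,$$

$$\|UR_0S\|_2\le2,\qquad\|SR_0S\|_2\le2\nu^{1/2},\qquad\|SR_0V\|_2\le2\min(1,\sqrt{\nu q}).$$

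Also, $\|D_1R_0S\|_2$ and $\|SR_0D_2^*\|_2$ are at most $2\rho$.

Replacing $EM_1$ by $M_1$ adds $ZD_1$, where $Z$ has columns $(0,\Pi e_i)$. By Lemma 3, $R_1=\mathcal A(M_1,EM_2)^{-1}$ exists on an event $\Omega_1$ with $\Pr(\Omega_1^c)\le24\rho^2$. Write $[O]=(E1_{\Omega_1}\|O\|_2^2)^{1/2}$. Four applications of (4) give

$$[U(R_1-R_0)V]\le C\rho q^{1/4},\qquad[SR_1D_2^*]\le C\rho,\qquad[UR_1D_2^*]\le C\rho d^{1/4},$$

$$[SR_1V]\le C\big(\min(1,\sqrt{\nu q})+\nu^{1/2}q^{1/4}\big).$$

*The noise in $M_2$.* Condition on $M_1$. Replacing $EM_2$ by $M_2$ adds $Z'D_2$ to the *adjoint* of $\mathcal A(M_1,EM_2)$, where $Z'$ has columns $(0,-\Pi e_i)$ from the second subdesign. On $\Omega_1$ apply Lemma 3 to this adjoint, with $\tau=\|SR_1D_2^*\|_2$. Then $\hat R$ exists on an event $\Omega\subset\Omega_1$ with

$$\Pr(\Omega_1\setminus\Omega)\le6[SR_1D_2^*]^2\le C\rho^2.$$

Take square roots in the conditional form of (4), and use the Cauchy–Schwarz inequality. For both $q=1$ and $q=d$ this gives

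$$E\,1_\Omega\|U(\hat R-R_1)V\|_2\le\sqrt{12}\,[UR_1D_2^*]\,[SR_1V]\le C\rho q^{1/4}(1+\nu^{1/2}d^{1/4}).$$

Since $\sigma_k(O+O')\le\|O\|+k^{-1/2}\|O'\|_2$, the three steps prove (7).

Now take $U(z,z')=Jz$. Both $\|UR\|^2$ and $\|RU^*\|^2$ equal $\|JQ(I+A^*A)QJ^*\|$, which is at most $\gamma^2$. So (7) with $V=U^*$ gives (6).

For (5), write $b=A\theta+\beta$. Here $\beta$ is independent of the first $n$ errors, and $E\|\beta\|\le1$. With $v=((B-I)\theta,b)$, the first component of $\hat Rv$ is $\theta_B$, while $Rv=(\theta,0)+R(-\theta,\beta)$. Therefore $\|Rv\|\le2+\|\beta\|$ and

$$\|J(\theta_B-\theta)\|\le\gamma(1+\|\beta\|)+\|U(\hat R-R)v\|.$$

Apply (7) with $q=1$, conditionally on $\beta$, and take expectations. ∎

### 3.3 An oracle inequality

**Theorem 1.-** *Consider model (1) under (E1), with any design, and let $0<\eta<1$. Split the design by Lemma 2 with $r=2$, and take $\lambda=C_0\eta^{-1/2}\delta$, where $C_0$ is a sufficiently large absolute constant. Then, for every $\|T\|\le1$, $x_0\in K$ and $f\in H$,*

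$$\Pr\big\{|\langle f,\hat x-x_0\rangle|>C\eta^{-3/2}\,\omega_T(\delta;f)\big\}\le\eta.$$

*Proof:* Use Lemma 4 with $B=I$, $\Pi=I$, $Jz=\langle f,Lz\rangle$, $d=1$ and $\rho=18\eta^{1/2}/C_0$. Then $\theta_B=\hat\theta$ and $\Pr(\Omega^c)\le\eta/2$. Moreover,

$$\gamma=\sup\{|\langle f,Lz\rangle|:\|z\|^2+\lambda^{-2}\|TLz\|^2\le1\}\le\omega_T(\lambda;f)\le C_0\eta^{-1/2}\omega_T(\delta;f).\tag{8}$$

The result follows from (5) and Markov's inequality. ∎

## 4. Recovery of the whole curve

### 4.1 A stepwise estimator

The factor $\nu^{1/2}d^{1/4}$ in (5) prevents us from treating many coordinates at once. It becomes bounded if we discard the $\sqrt d$ noisiest directions of the response. Doing so can spoil only about $\sqrt d$ directions of the input, and we shall see that these can be located from the data. They are passed on to the next step.

Let $n\ge2$, let $\ell=1+\lceil\log_2\log_2n\rceil$, and let $r$ be the least power of two exceeding $2\ell$. Partition the design by Lemma 2. Reserve one part, with $n_0$ points. Let $\mathcal V_0$ be their span, and let $\hat\Sigma=n_0^{-1}\sum Y_i\otimes Y_i$ be formed from their responses (with $\hat\Sigma=0$ if $n_0=0$). We construct subspaces $\mathcal V_0\supset\mathcal V_1\supset\cdots$, with projections $P_t$.

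Step $t=0,1,\dots$ uses two new parts of the design. Put $d=\dim\mathcal V_t$, $k=\lceil\sqrt d\,\rceil$ and $J=P_tL$.

- If $d\le16$, compute $\hat\theta_t$ from (3) with $\Pi=I$, put $\mathcal V_{t+1}=\{0\}$, and stop.
- If $d>16$, let $\Pi$ project onto the orthogonal complement of the first $k$ eigenvectors of $\hat\Sigma$, and compute $\hat\theta_t$ from (3). Let $\mathcal V_{t+1}$ be spanned by the first $2k$ left singular vectors of $\Psi=J(I+M_2^*M_1)^{-1}J^*$, regarded as an operator on $\mathcal V_t$.

For $d>16$ we have $2k/6.25\le(d/6.25)^{1/2}$, so there are at most $\ell$ steps. The estimator is

$$\tilde x=\sum_t(P_t-P_{t+1})L\hat\theta_t.$$

### 4.2 A bound in norm

**Theorem 2.-** *Consider model (1) under (E1) and (E2), with any design of size $n\ge2$, and let $0<\eta<1$. Take $\lambda=C_0\ell^2\delta/\eta$, where $C_0$ is a sufficiently large absolute constant. Then, for every $\|T\|\le1$ and $x_0\in K$,*

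$$\Pr\big\{\|\tilde x-x_0\|>C\eta^{-2}\ell^3\,\omega_T(\delta)\big\}\le\eta.$$

*Proof:* Since $r\le4\ell$, every part has effective noise level at most $\rho\lambda$, where $\rho=36\eta/(C_0\ell)$. Put $\varepsilon=2\omega_T(\lambda)$. Lemma 1, applied to the reserved part, gives

$$\|(I-P_0)x_0\|\le\min(1,\lambda)\le\omega_T(\lambda).\tag{9}$$

The second inequality holds because $\min(1,\lambda)\varphi_1\in K$.

Consider a step with $d>16$. We have $E\hat\Sigma\succeq\Sigma$ and $E\operatorname{tr}\hat\Sigma\le2$, and (E2) gives $E\|\hat\Sigma-E\hat\Sigma\|_2^2\le32/n_0$. Since $d\le n_0$,

$$E\nu\le E\operatorname{tr}\hat\Sigma/k+E\|\hat\Sigma-E\hat\Sigma\|\le8/\sqrt d.$$

Thus $1+\nu^{1/2}d^{1/4}$ has mean at most $4$. The operators $\Pi$ and $J$ depend only on parts used earlier, and not on $\bar Y$. We may therefore apply Lemma 4 conditionally on those parts, and then average.

We apply the lemma twice. The case $B=I$ ensures that the inverse in (3) exists. The second case is $B=I+\varepsilon^{-2}J^*J$, for which $\gamma\le\varepsilon$. This $B$ is used only in the analysis. For it, define on $\mathcal V_t$

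$$\Phi=\varepsilon^{-2}JQJ^*,\qquad\hat\Phi=\varepsilon^{-2}J\hat QJ^*.$$

When both inverses exist, the definition of $\theta_B$ gives

$$(I+M_2^*M_1)(\hat\theta_t-\theta_B)=\varepsilon^{-2}J^*J(\theta_B-\theta).$$

From this equation and the resolvent identity, respectively,

$$J(\hat\theta_t-\theta)=(I+\varepsilon^{-2}\Psi)J(\theta_B-\theta),\qquad I+\varepsilon^{-2}\Psi=(I-\hat\Phi)^{-1}.\tag{10}$$

Replacing $\Pi$ by $I$ changes $A^*A$, and hence $Q$, by an operator of rank at most $k$. After that replacement $\|JQJ^*\|\le\omega_T(\lambda)^2$, as in (8). Consequently $\sigma_{k+1}(\Phi)\le1/4$.

By Lemma 4 and Markov's inequality, there is an event $\Omega_t'$ of probability at least $1-C\rho$, contained in both events of the lemma, on which $\sigma_k(\hat\Phi-\Phi)\le1/4$. On this event $\hat\Phi$ differs by rank at most $2k$ from an operator $\Phi_1$ with $\|\Phi_1\|\le1/2$. By (10), $\varepsilon^{-2}\Psi$ then differs by rank at most $2k$ from $(I-\Phi_1)^{-1}-I$, whose norm is at most one. It follows that

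$$\|(P_t-P_{t+1})\Psi\|=\sigma_{2k+1}(\Psi)\le\varepsilon^2.$$

The first identity in (10), together with (5), now yields

$$E\,1_{\Omega_t'}\|(P_t-P_{t+1})L(\hat\theta_t-\theta)\|\le2E\,1_{\Omega_t'}\|J(\theta_B-\theta)\|\le C\varepsilon.$$

At the last step, where $d\le16$, the bound $C\varepsilon$ follows directly from (5) with $B=I$.

All the events $\Omega_t'$ occur with probability at least $1-C\ell\rho\ge1-\eta/2$. Sum over the steps, add (9), and use Markov's inequality. With probability at least $1-\eta$, the error is at most $C\ell\,\omega_T(\lambda)/\eta\le C\ell^3\eta^{-2}\omega_T(\delta)$. ∎

## 5. Lower bounds and optimal designs

### 5.1 Sharpness for every design

The lower bounds come from an instrument with two channels. The first measures the quantity of interest plus an interference $\langle g,x\rangle$. The second measures the interference alone, with an unknown sign. If the operator is known, the interference can be subtracted. But the design may be unable to determine the sign.

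We identify $F$ with $\mathbb R^2\oplus H$ or with $H$, as convenient.

**Lemma 5.-** *Let $g$ be a centred Gaussian element of $H$ whose covariance $\Gamma$ satisfies $\operatorname{tr}\Gamma\le1/400$ and $\|X\Gamma X^*\|_2\le1/400$. Let the errors be independent $N(0,I/2)$ vectors in the summand $\mathbb R^2$. Suppose that, for each $g$ in a set of probability at least $0.9$, there are pairs $(T_\pm,x_\pm)$ with*

$$T_\pm x_i=y_i+(\langle g,x_i\rangle,\pm\langle g,x_i\rangle,0)\quad(1\le i\le n),\qquad T_\pm x_\pm=y_0,\qquad\langle f,x_\pm\rangle=\mp\mu,$$

*where $y_0,\dots,y_n$, $f$ and $\mu>0$ depend neither on $g$ nor on the sign. Then, for one of these pairs, any given estimator of $\langle f,x_0\rangle$ errs by at least $\mu$ with probability at least $1/4$.*

*Proof:* Generate data with the displayed means for every $g$, and average over $g$. The only part of the data whose law depends on the sign is $(Xg+\xi,\pm Xg+\xi')$, where $\xi,\xi'$ are independent $N(0,I/2)$ vectors in $\mathbb R^n$. After a rotation the two laws are those of $(\sqrt2Xg+\xi,\xi')$ and $(\xi,\sqrt2Xg+\xi')$.

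Since $t-\log(1+t)\le t^2/2$ for $t\ge0$, each has Kullback–Leibler divergence at most $4\|X\Gamma X^*\|_2^2$ from the law of $(\xi,\xi')$. By Pinsker's inequality the two laws are within $0.01$ in total variation. So, under one of them, the estimator has the wrong sign or vanishes with probability at least $0.49$. Removing the exceptional values of $g$ leaves at least $0.39$. ∎

For a nonzero centred Gaussian element $\zeta$, the Laplace transform gives $\Pr\{\|\zeta\|^2\le tE\|\zeta\|^2\}\le\sqrt{et}$. Thus, for $g$ as in Lemma 5 and any fixed bounded $O$, with probability at least $0.9$,

$$\|g\|\le1/4\qquad\text{and}\qquad\|Og\|\ge(E\|Og\|^2)^{1/2}/30.\tag{11}$$

**Theorem 3.-** *For every ellipsoid $K$, design $X$, number $N$ and estimator $\hat t$ of $\langle\varphi_1,x_0\rangle$, there are an operator $T$ of rank at most two with $\|T\|\le1$, a point $x_0\in K$, and Gaussian errors satisfying (E1), such that*

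$$\omega_T(t;\varphi_1)\le6t\quad\text{for all }t>0,\qquad\Pr\{|\hat t-\langle\varphi_1,x_0\rangle|\ge c\,\delta\}\ge1/4.$$

*In particular, $\delta$ cannot be replaced in Theorem 1 by a quantity of smaller order, whatever the estimator.*

*Proof:* The two-point argument with $T=\varphi_1\otimes\varphi_1$ gives the lower bound $N^{-1/2}/2$. It remains to obtain $c\,\delta_X$. Choose $\Gamma_0$ feasible in (2) with $\operatorname{tr}(L\Gamma_0L)\ge\delta_X^2/2$.

Suppose first that $\langle\Gamma_0\varphi_1,\varphi_1\rangle<\delta_X^2/4$. Let $g$ have covariance $\Gamma_0/400$, and use (11) with $O=L-\varphi_1\otimes\varphi_1$. On that event $\|Og\|\ge\delta_X/1200$. With $h=\delta_X/6000$, we can therefore find $z\in\frac25K$, orthogonal to $\varphi_1$, such that $\langle g,z\rangle=h+4h\langle g,\varphi_1\rangle$. Put

$$T_\pm x=\big(\tfrac14\langle\varphi_1,x\rangle+\langle g,x\rangle,\ \pm\langle g,x\rangle,\ 0\big),\qquad x_\pm=\pm(z-4h\varphi_1).$$

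Then $\|T_\pm\|\le1$, $x_\pm\in K$ and $T_\pm x_\pm=(0,h,0)$. Also $|\langle\varphi_1,x\rangle|\le6\|T_\pm x\|$ for all $x$. Lemma 5 applies with $\mu=4h$.

In the remaining case put $w=\Gamma_0\varphi_1/(8\langle\Gamma_0\varphi_1,\varphi_1\rangle^{1/2})$. Since $w\otimes w\preceq\Gamma_0/64$, both $\|w\|$ and $\|Xw\|$ are at most $1/8$. Moreover $h=\langle w,\varphi_1\rangle\ge\delta_X/16$. Let $P$ project onto the span of $\varphi_1$ and $w$, and take

$$T_\pm=P/2\pm\varphi_1\otimes w,\qquad x_\pm=\varphi_1/(2\pm4h).$$

Then $T_\pm x_\pm=\varphi_1/4$ and $|\langle\varphi_1,x\rangle|\le3\|T_\pm x\|$. The targets differ by at least $2h$, so the two-point argument completes the proof. ∎

### 5.2 The best design

**Theorem 4.-** *Let $n\ge8$, $m=\lfloor n^{2/3}\rfloor$, $S_n=\sum_{j\le m}a_j^{4/3}$ and $\delta_n^*=S_n^{3/4}/\sqrt n$. Every design of size $n$ has $\delta_X\ge\delta_n^*/\sqrt2$. The design which repeats $\varphi_j$ exactly*

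$$k_j=\big\lceil n\,a_j^{4/3}/(2S_n)\big\rceil$$

*times, for $j\le m$, has at most $n$ points and satisfies $\delta_X\le4\delta_n^*$.*

*Proof:* For the lower bound, work on the span of $\varphi_1,\dots,\varphi_m$. Let $\tilde G$ be the compression of $G+\sqrt m\,I$ to this space. Then $\operatorname{tr}\tilde G\le2n$, $\|\tilde G^{-1}\|_2\le1$ and $\|X\tilde G^{-1/2}\|\le1$. Put

$$O=\tilde G^{-1/2}L^2\tilde G^{-1/2},\qquad\Gamma=\tilde G^{-1/2}O\tilde G^{-1/2}/\|O\|_2.$$

The last two bounds show that $\Gamma$ is feasible in (2). Hence $\delta_X^2\ge\|O\|_2=\|L\tilde G^{-1/2}\|_4^2$, and Hölder's inequality gives

$$S_n^{3/4}\le\|L\tilde G^{-1/2}\|_4\,\|\tilde G^{1/2}\|_2\le\delta_X\sqrt{2n}.$$

The proposed design has at most $n/2+m\le n$ points. Let $W$ have the row $a_j\varphi_j/k_j$ for each copy of $\varphi_j$. Then

$$\|W\|_4^4=\sum_{j\le m}a_j^4/k_j^2\le4S_n^3/n^2,\qquad\|L-X^*W\|=a_{m+1}\le(S_n/m)^{3/4}\le2\delta_n^*.$$

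Now use the second part of Lemma 1. ∎

**Remark 2.-** Let $n=N\to\infty$. By Theorems 1, 3 and 4, the known-operator accuracy can be attained up to constants, uniformly over all operators of norm at most one and all linear functionals, if and only if $\sum_ja_j^{4/3}<\infty$. Apart from rounding and normalization, the allocation above minimizes $\sum_{j\le m}(a_j^2/k_j)^2$. This is a weighted $\Phi_2$ criterion in the sense of Kiefer (1974).

### 5.3 Minimax rates for integral operators

Take $a_j=j^{-s}$ with $s>0$. For $\alpha>1/2$ let $\Lambda=\sum_jj^{-\alpha}\varphi_j\otimes\varphi_j$. Let $\mathcal T(\alpha,\kappa)$ consist of the Hilbert–Schmidt operators such that

$$\kappa\|\Lambda x\|\le\|Tx\|\le\|x\|\quad\text{for all }x.$$

These operators are injective, with degree of ill-posedness at most $\alpha$.

**Theorem 5.-** *Let $s\ne3/4$, $\alpha>1/2$ and $0<\kappa\le\kappa_0$, where $1/\kappa_0=10+10^3(1+3^\alpha)$. Put*

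$$v_{n,N}=\big(N^{-1/2}+n^{-\min(1/2,\,2s/3)}\big)^{s/(s+\alpha)}.$$

*There are $c',C'>0$, depending only on $s,\alpha,\kappa$, such that the following hold for all sufficiently large $n$ and all $N$.*

*(i) Under (E1) and (E2), for $0<\eta<1$, the design of Theorem 4 and the estimator of Theorem 2 satisfy*

$$\Pr\{\|\tilde x-x_0\|>C'\eta^{-2}(\log\log n)^3v_{n,N}\}\le\eta$$

*for all $T\in\mathcal T(\alpha,\kappa)$ and $x_0\in K$.*

*(ii) For every design and every estimator $\check x$, there are $T\in\mathcal T(\alpha,\kappa)$, $x_0\in K$ and Gaussian errors satisfying (E1) with*

$$\Pr\{\|\check x-x_0\|\ge c'v_{n,N}\}\ge1/4.$$

*Proof:* We have $\delta_n^*\asymp n^{-\min(1/2,\,2s/3)}$. Hölder's inequality gives $\|x\|\le\|\Lambda x\|^{s/(s+\alpha)}$ on $K$, so $\omega_T(t)\le(t/\kappa)^{s/(s+\alpha)}$. Part (i) follows from Theorem 2.

For (ii) it suffices to treat each term of the rate separately.

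*The term $N^{-1/2}$.* Apply the two-point argument with $T=\Lambda/4$ and $x_\pm=\pm k^{-s}\varphi_k/2$, where $k=\lceil N^{1/(2s+2\alpha)}\rceil$.

*The term $n^{-1/2}$.* Let $k=\lceil n^{1/(2s+2\alpha)}\rceil\ge2$, and put

$$T_\pm=\tfrac14\Lambda\pm\tfrac18k^{-s-\alpha}\varphi_k\otimes\varphi_1,\qquad x_\pm=\tfrac12\varphi_1\mp\tfrac14k^{-s}\varphi_k.$$

Then $\|T_\pm x\|\ge\|\Lambda x\|/8$ and $T_\pm x_\pm=\varphi_1/8$. The means of the first $n$ responses differ along $\varphi_k$ by a vector of length at most $1/4$. The two-point argument applies again.

*The term $n^{-2s/3}$, for $s<3/4$.* Let $m=\lfloor n^{2/3}\rfloor$, with $n$ so large that $3m\le n\le2m^{3/2}$. The compression of $G$ to the span of $\{\varphi_j:m<j\le3m\}$ has at least $m$ eigenvalues not exceeding $n/m$. Let $\Gamma$ be the projection onto $m$ corresponding eigenvectors, divided by $800m$. It satisfies the conditions of Lemma 5. By (11) we may assume that $10^{-3}\le\|g\|\le1/4$.

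Choose a unit vector $u$ in the span of $\{\varphi_j:n<j\le2n+1\}$ which is orthogonal to all the design points. Put

$$k=\lfloor m^{s/(s+\alpha)}\rfloor,\qquad h=\frac{(3m)^{-s}}{3000},\qquad z=\frac{hg}{\|g\|^2},\qquad t=\frac{(2n+1)^{-s}}3.$$

The vectors $z$, $tu$ and $4hk^\alpha\varphi_k$ are mutually orthogonal, and each belongs to $K/3$. Define

$$w_\pm(x)=x-\langle\varphi_k,x\rangle\varphi_k\mp\langle u,x\rangle z/t,$$

$$T_\pm x=\big(\tfrac14k^{-\alpha}\langle\varphi_k,x\rangle+\langle g,x\rangle,\ \pm\langle g,x\rangle,\ \tfrac14\Lambda w_\pm(x)\big),\qquad x_\pm=tu\pm(z-4hk^\alpha\varphi_k).$$

Then $x_\pm\in K$ and $T_\pm x_\pm=(0,h,t\Lambda u/4)$. At the design points the third component depends neither on $g$ nor on the sign. Lemma 5 applies with $f=\varphi_k$ and

$$\mu=4hk^\alpha\asymp(n^{-2s/3})^{s/(s+\alpha)}.$$

It remains to check that $T_\pm\in\mathcal T(\alpha,\kappa)$. These operators are Hilbert–Schmidt because $\alpha>1/2$. Their norms are at most $(1+\sqrt2+\|\Lambda z\|/t)/4$. This is less than one for large $n$, since $\alpha>s/2$ implies

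$$\|\Lambda z\|/t\le m^{-\alpha-s}(2n+1)^s\to0.$$

For the lower bound on $T_\pm$, suppose that $\|T_\pm x\|\le1$, and write $w=w_\pm(x)$. Then

$$|\langle g,x\rangle|\le1,\qquad k^{-\alpha}|\langle\varphi_k,x\rangle|\le6,\qquad\|\Lambda w\|\le4.$$

Hence $|\langle g,w\rangle|\le\|\Lambda^{-1}g\|\,\|\Lambda w\|\le(3m)^\alpha$. Since $\langle g,w\rangle=\langle g,x\rangle\mp\langle u,x\rangle h/t$, we obtain

$$|\langle u,x\rangle|\,h/t\le1+(3m)^\alpha.$$

Finally $\|\Lambda z\|\le10^3hm^{-\alpha}$, so

$$\|\Lambda x\|\le\|\Lambda w\|+k^{-\alpha}|\langle\varphi_k,x\rangle|+|\langle u,x\rangle|\,\|\Lambda z\|/t\le10+10^3(1+3^\alpha)=1/\kappa_0.\qquad∎$$

**Remark 3.-** We justify the comparison made in the Introduction. Let $m=\lfloor\sqrt n\rfloor$. The compression of $G$ to the span of $\varphi_1,\dots,\varphi_{2m}$ has orthonormal eigenvectors $v_1,\dots,v_m$ with eigenvalues at most $n/m$. Take $T=\psi\otimes\sum_l\pm v_l/(4\sqrt m)$, with standard normal errors along a unit vector $\psi$. Changing one sign moves the mean of the first $n$ responses by at most one. Since $K$ contains the ball of radius $(2m)^{-s}$ in this span, Assouad's lemma shows that every estimator $\hat T$ based on these responses has

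$$\sup_TE\sup_{x\in K}\|(\hat T-T)x\|\ge c\,(2m)^{-s}\asymp n^{-s/2}.$$

For $s<1$ this exceeds $\delta_n^*$ by a power of $n$.

**Remark 4.-** We do not know whether the factor $(\log\log n)^3$ in Theorems 2 and 5 can be removed. Sharpness for every design and every ellipsoid has been proved for linear functionals. For the norm it has been proved, up to that factor, in the setting of Theorem 5. The lower bounds are worst-case statements for non-random designs. They do not exclude better rates for smaller classes of operators, such as the symmetric ones, or for randomized or sequential designs.
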